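\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{\bfseries In continuous-time Hegselmann--Krause dynamics, noise on any positive fraction of a large society pulls all other agents to the centre}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noise applied to some agents can end the fragmentation of bounded-confidence opinions without any knowledge of those opinions. The usual explanation is that clusters wander until they meet, an effect that vanishes as the population grows. We prove that a second effect survives. We study the continuous-time Hegselmann--Krause model with symmetric weights on a unit cube of any dimension, with confidence threshold $\epsilon<1/2$. A fraction $\alpha>0$ of the agents receives reflected Brownian noise of any strength $\sigma>0$. For all large populations and all initial states, the uncontrolled agents reach quasi-consensus in an expected time bounded independently of the population size. They gather at the centre of the cube: in time average for all parameters, and at every large time when $\alpha\le2\sigma^2/\epsilon^2$. For smooth influence functions their disagreement almost surely tends to zero exponentially. For $\epsilon<1/3$, the worst-case time in large populations lies between two powers of $\alpha^{-1}(2+\sigma^2)e^{1/\sigma^2}$, up to a constant factor. A positive controlled fraction is then necessary and sufficient for a bounded time, and both very weak and very strong noise are slow.
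\end{abstract}

\section{Introduction}

Bringing a divided society to agreement is a basic control problem in opinion dynamics. In a large society the controller faces two restrictions: it cannot measure most opinions, and it can act on only some individuals. In the Hegselmann--Krause (HK) model \cite{HK}, there is the further difficulty that groups separated by more than the confidence threshold ignore each other.

Noise is an input that respects both restrictions. Shirado and Christakis \cite{SC} found experimentally that a few noisy agents can improve coordination. Su, Chen and Hong \cite{SCH} proved that weak bounded noise on all agents leads the discrete-time HK model to quasi-consensus. Su, Chen, Yu and Chen \cite{SCYC}, whose paper is our starting point, showed that any nonempty set of noisy agents suffices. They proposed this as a way to control large societies and asked how the nature of the noise affects it. Related work treats communication topologies \cite{SCYW} and the integrability of the synchronization time in higher dimensions \cite{SJYC}.

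These theorems fix the number $n$ of agents, and they do not show that the strategy stays effective when $n$ is large. The proof in \cite{SCYC} waits for a prescribed run of noise values whose probability is at most exponentially small in $n$. The underlying mechanism also weakens. A macroscopic cluster averages the noises of its members, so its random displacement in unit time is $O(n^{-1/2})$, and distant clusters need a time of order at least $n$ to meet by chance. Garnier, Papanicolaou and Yang \cite{GPY} and Gerber \emph{et al.} \cite{GGHPS} describe this time scale when all agents receive Brownian noise. In that case clusters can also disappear by evaporating into one another \cite{GGHPS}. A cluster of uncontrolled agents cannot evaporate in this way. It is therefore unclear whether partial noise can unite a large society in bounded time.

In this paper we show that it can. We use the continuous-time HK model with Brownian noise \cite{GPY,WLEC} and the reflecting boundary recommended by Goddard \emph{et al.} \cite{GGPS}, but apply noise to only a fraction of the agents. The controlled agents spread over the opinion space like a gas. We prove that whenever the system is nearly at rest, this gas exerts at \emph{every} point a restoring force towards the centre, up to a small error. This holds although the interaction has short range, the noise is unbiased, and no agent knows where the centre is. As a result, for $\epsilon<1/2$, any positive fraction and any noise strength bring all uncontrolled agents of a large society together in an expected time bounded independently of $n$. For $\epsilon<1/3$ we determine this time up to powers. Our results concern this continuous-time model, and do not cover the discrete-time model of \cite{SCYC}.

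The key estimate builds on continuous Steiner symmetrization \cite{Brock}. Carrillo, Hittmeir, Volzone and Yao \cite{CHVY} cut a density into level intervals and used the fact that two intervals attract in the direction of their centres. They deduced that stationary states of aggregation--diffusion equations on $\mathbb R^d$ with everywhere attractive kernels are radially decreasing. Shu \cite{Shu} used variants of this method to bound dissipation from below. For kernels of finite range, several components can persist under degenerate diffusion \cite{AB}, while on the circle the global minimizers are uniform or have one cluster \cite{GGHPS}. We take the level intervals and their mutual attraction from \cite{CHVY}. We add a quantitative inequality that propagates inwards from the boundary, across the finite range, in the presence of point masses that do not diffuse. We then apply it directly to the $n$-agent system, including the discontinuous HK interaction.

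Section \ref{model} gives the model and definitions. Section \ref{results} states and proves the results, and Section \ref{discussion} discusses them. One elementary lemma is proved in the Appendix.

\section{Definitions and model}\label{model}

Let $\mathcal V=\{1,\dots,n\}$ be the set of agents, $\cS\subset\mathcal V$ the controlled agents, and $\cU=\mathcal V\setminus\cS$ the others. Put $m=|\cS|$ and $\alpha=m/n$, and assume $1\le m\le n-2$. Opinions lie in the unit cube $\Omega=[-\frac12,\frac12]^d$, $d\geq1$, whose centre is the origin.

Fix a confidence threshold $\epsilon\in(0,\frac12)$ and an influence function $\phi:[0,\infty)\to[0,1]$ that is Lipschitz on $[0,\epsilon]$, positive on $[0,\epsilon)$, and zero on $(\epsilon,\infty)$. The classical HK choice is $\phi=1_{[0,\epsilon]}$. The dynamics is
\begin{equation}\label{sde}
\mathrm dx_i=b_i\dd t+1_{i\in\cS}\,(\sigma\dd W_i+\mathrm dL_i),\qquad
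b_i=\frac1n\sum_{j\in\mathcal V}a_{ij}(t)(x_j-x_i).
\end{equation}
Here $\sigma>0$, the $W_i$ are independent standard Brownian motions in $\mathbb R^d$, and $L_i$ is the normal reflection at the faces of $\Omega$. The weights $a_{ij}=a_{ji}$ are progressively measurable and equal $\phi(|x_i-x_j|)$, except that any value in $[0,\phi(\epsilon)]$ is allowed when $|x_i-x_j|=\epsilon$.

If $\phi(\epsilon)=0$, the drift is Lipschitz and there is a unique strong solution \cite{Tanaka}. Otherwise solutions arise as weak limit points when $\phi$ is approximated from below by Lipschitz functions. Our results hold for every solution.

\begin{defn}
Let
\[
d_\cU(t)=\max_{i,j\in\cU}|x_i(t)-x_j(t)|,\qquad R(t)=\max_{i\in\cU}|x_i(t)|.
\]
The uncontrolled agents are in \emph{quasi-consensus} at time $t$ if $d_\cU(t)\le\epsilon$. The first time of quasi-consensus, and the time from which it is permanent, are
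\[
\tau=\inf\{t:d_\cU(t)\le\epsilon\},\qquad T=\inf\{t:d_\cU(t')\le\epsilon\text{ for all }t'\ge t\}.
\]
\end{defn}

This is the notion of \cite{SCH,SCYC}, restricted to $\cU$ because agents with Brownian noise never stop exploring $\Omega$. Define
\[
F(z)=-\phi(|z|)z,\qquad K(z)=\int_{|z|}^\infty r\phi(r)\dd r,\qquad \theta=\frac{\sigma^2}2,\qquad
B=\frac{(2+\sigma^2)\,e^{1/\sigma^2}}{\alpha}.
\]
Then $F=\nabla K$ off the sphere $|z|=\epsilon$, $|F|\le\epsilon$, and $0\le K\le\epsilon^2/2$. We call $\phi$ \emph{smooth} if $F$ has a Lipschitz derivative on $\mathbb R^d$. An example is $\phi(r)=(1-r^2/\epsilon^2)_+^2$.

The letters $c,C$ denote positive constants that depend only on $d$, $\epsilon$ and $\phi$. The letter $\Lambda$ denotes a quantity of the form $B^C$, whose exponent may grow from line to line in proofs. Since $B>2$, it absorbs constants and fixed powers of $\theta$, $1/\theta$ and $1/\alpha$.

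\section{Main Results}\label{results}

We first state the control theorem, and then the two-sided estimate of the control time.

\begin{thm}\label{main}
Let $\gamma=1/(8d(d+2))$. There is $C=C(d,\epsilon,\phi)$ such that, with $\Lambda=B^C$, the following hold whenever $n\ge\Lambda$, for every initial state.
\begin{enumerate}
\item[(i)] For all $t\ge0$, \ $\displaystyle \E\int_0^tR(s)^2\dd s\le\Lambda(1+tn^{-\gamma})$.
\item[(ii)] For all $t\ge0$,
\[
\E\, d_\cU(t)\le e^{\Lambda}\big(e^{-t/\Lambda}+n^{-\gamma}\big).
\]
With probability at least $1-2e^{-n/2}$, $d_\cU(t)$ itself obeys this bound for all $t\le e^{n/2}$.
\item[(iii)] If $\alpha\le2\sigma^2/\epsilon^2$, then $\E R(t)^2\le\Lambda(t^{-1/2}+n^{-\gamma})$ for all $t>0$.
\item[(iv)] If $\phi$ is smooth, then for every $v>0$,
\[
\PP\big\{d_\cU(t)\le e^{\Lambda(1+v)-t/\Lambda}\text{ for all }t\ge0\big\}\ge1-e^{-nv}.
\]
In particular $d_\cU(t)\to0$ a.s. Moreover, $\E T\le\Lambda$.
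\end{enumerate}
\end{thm}

By (i), the expected time in $[0,n^\gamma]$ during which even one uncontrolled agent is farther than $\eta$ from the centre is at most $2\Lambda/\eta^2$. By (ii), a large society keeps its agreement for an exponentially long time. Conclusion (iii) locates the agreement at each individual time when the controlled fraction is small, and (iv) makes it permanent and asymptotically exact for smooth $\phi$. There is no critical noise strength above which the uncontrolled agents fail to agree. The strength does affect the speed.

\begin{thm}\label{time}
Let $\epsilon<1/3$. Fix $\sigma>0$, and let $\mathcal T_n$ be the supremum of $\E\tau$ over all initial states and solutions with $n$ agents, of which $m_n$ are controlled.
\begin{enumerate}
\item[(i)] $\mathcal T_n\ge cn/m_n$.
\item[(ii)] If $m_n/n\to\alpha>0$, then, with $B$ evaluated at this limit,
\[
cB^c\le\liminf_{n\to\infty}\mathcal T_n\le\limsup_{n\to\infty}\mathcal T_n\le B^C .
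\]
\end{enumerate}
The upper bound holds for every $\epsilon<1/2$.
\end{thm}

Passing to subsequences shows that, for $\epsilon<1/3$, $\limsup\mathcal T_n<\infty$ if and only if $\liminf m_n/n>0$.

The proofs rest on two groups of lemmas. The first shows that a state with small dissipation pulls every agent towards the centre. The second shows that the dissipation of \eqref{sde} is small most of the time.

\subsection*{The restoring force}

A \emph{state} consists of positions $(x_i)_{i\in\cU}$, weights $(a_{ij})_{i,j\in\cU}$ as above, and a positive Lipschitz probability density $\rho$ on $\Omega$, which represents the controlled agents. Densities are extended by zero in convolutions. Put
\begin{gather*}
\mu=\frac1n\sum_{i\in\cU}\delta_{x_i},\qquad U=K*(\mu+\alpha\rho),\qquad g=\frac{e^{U/\theta}}{\int_\Omega e^{U/\theta}},\qquad G=\theta\log\rho-U,\\
f=\alpha F*\rho,\qquad \tilde b_i=\frac1n\sum_{j\in\cU}a_{ij}(x_j-x_i)+f(x_i)\quad(i\in\cU).
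\end{gather*}
Thus $f$ is the force exerted by the controlled agents. We have $|\nabla U|\le\epsilon$, $1/B\le g\le B$ and $|\nabla g|\le\Lambda$. The \emph{free energy} and the \emph{dissipation} are
\[
\cE(\mu,\rho)=\alpha\theta\int\rho\log\rho-\frac12\int U\dd(\mu+\alpha\rho),\qquad
D=\frac1n\sum_{i\in\cU}|\tilde b_i|^2+\alpha\int|\nabla G|^2\rho .
\]
This is the usual free energy of the noisy HK equation (see \cite{GGPS,GGHPS}), with entropy only for the controlled agents. Note that $\cE\ge-1$. We write $\hat D=\min\{D,\sqrt D\}$ and $d^*=d/(d-1)\in(1,\infty]$.

\begin{lem}\label{gibbs}
Every state satisfies
\[
\|\rho-g\|_{W^{1,1}}+\int\rho\log\frac\rho g\le\Lambda\sqrt D,\qquad
\|\rho\|_{d^*}\le\Lambda(1+\sqrt D),\qquad 2+\cE\le\Lambda(1+D)^{1/4}.
\]
\end{lem}

\begin{proof}
Let $\psi=\rho/g$. Since $\theta g\nabla\psi=\rho\nabla G$, the Cauchy--Schwarz inequality gives $\|\nabla\psi\|_1\le\Lambda\sqrt D$. The $L^1$ Poincar\'e inequality and $\int\psi g=1$ then give $\|\psi-1\|_{W^{1,1}}\le\Lambda\sqrt D$. This bounds $\rho-g=g(\psi-1)$ in $W^{1,1}$, and the embedding $W^{1,1}\subset L^{d^*}$ bounds $\|\rho\|_{d^*}$. The other two bounds follow from Jensen's inequality:
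\[
\int\rho\log\psi\le d\log\|\psi\|_{L^{d^*}(g)}\le d\,\|\psi-1\|_{L^{d^*}(g)},\qquad
\int\rho\log\rho\le d\log\|\rho\|_{d^*}.\qedhere
\]
\end{proof}

A \emph{segment} is a set $I=[c_I-r_I,c_I+r_I]\times\{z_I\}\subset\Omega$ with $r_I\ge0$. Let $u_I$ be the uniform probability measure on $I$, and let $q_I=(c_I+r_I,z_I)$ be its right tip. The next lemma says that segments interact through their centres, much as HK agents do. Its proof is in the Appendix. Put
\[
w=\epsilon/4,\qquad \phi_0=\min_{[0,4\epsilon/5]}\phi,\qquad a_0=\phi_0w^4/2 .
\]

\begin{lem}\label{segments}
There is a symmetric measurable function $a(I,J)\in[0,1]$, invariant under reflection of the first coordinate, such that the first component of $F$ satisfies
\[
\iint F_1(x-y)\,u_I(\mathrm dx)\,u_J(\mathrm dy)=-a(I,J)(c_I-c_J).
\]
Moreover, $a(I,J)\ge a_0$ whenever $|q_I-q_J|\le w$.
\end{lem}

The following lemma is the key estimate. We write $x^{(k)}$ for the $k$th coordinate of $x$.

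\begin{lem}\label{force}
There is $\kappa=B^{-C}$ such that, for every state, every $x\in\Omega$ and every $k\le d$,
\[
|f_k(x)+A_k(x)\,x^{(k)}|\le\Lambda\sqrt D\qquad\text{for some }A_k(x)\in[\kappa,1].
\]
\end{lem}

\begin{proof}
It suffices to treat the first coordinate. Since $f$ is bounded, we may assume $D\le B^{-C}$ with $C$ as large as we need.

\emph{Step 1: decomposition into segments.}
For $x\in\Omega$ and $0<\lambda<g(x)$, intersect $\{g>\lambda\}$ with the line through $x$ parallel to the first axis, and take the closure of the component containing $x$. We call the result a \emph{level segment}. Let $\Pi_0$ be the image of the measure $\alpha\dd x\dd\lambda$ under this map. Then
\[
\int u_I\,\Pi_0(\mathrm dI)=\alpha g(x)\dd x .
\]
Add each agent $i\in\cU$ as a one-point segment of mass $1/n$, and use $a_{ij}$ as the weight $a$ between two agents. This gives a probability measure $\Pi$. Put
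\[
V^2=\int c_I^2\,\Pi(\mathrm dI),\qquad Q=\frac12\iint a(I,J)(c_I-c_J)^2\,\Pi(\mathrm dI)\,\Pi(\mathrm dJ).
\]

\emph{Step 2: an upper bound for $Q$.}
Let $\Phi(I)=\int a(I,J)(c_I-c_J)\,\Pi(\mathrm dJ)$. By symmetry, $Q=\int c_I\Phi(I)\,\Pi(\mathrm dI)$. For an agent, Lemma \ref{segments} gives $|\Phi(i)|\le|\tilde b_i|+\|\rho-g\|_1$. For a level segment it gives $\Phi(I)=-\int F_1*(\mu+\alpha g)\dd u_I$, and hence
\[
\Big|\Phi(I)+\frac{U(c_I+r_I,z_I)-U(c_I-r_I,z_I)}{2r_I}\Big|\le\|\rho-g\|_1 .
\]
Suppose $c_I>0$. Then $c_I-r_I>-\frac12$, so $g=\lambda$ at the left tip, while $g\ge\lambda$ at the right tip. Since $g$ is an increasing function of $U$, the difference quotient is nonnegative. If $c_I<0$, it is nonpositive for the same reason. In all cases $c_I\Phi(I)\le|c_I|\,\|\rho-g\|_1$. By Lemma \ref{gibbs} and Cauchy--Schwarz,
\begin{equation}\label{virial}
Q\le\Lambda\sqrt D\;V .
\end{equation}

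\emph{Step 3: propagation from the boundary.}
Let $N=\lceil2/w\rceil$, $\ell=1/(2N)$, and
\[
\Sigma_k=\big(\tfrac12-k\ell,\ \tfrac12-(k-1)\ell\big],\qquad 1\le k\le N .
\]
Partition $[-\frac12,\frac12]^{d-1}$ into at most $C$ equal cubes $Z$ of diameter at most $w/2$. For $d=1$ there is a single $Z$, of measure one. For $k\ge1$, let $\cQ_{k,Z}$ be the set of segments, agents included, with $q_I\in\Sigma_k\times Z$. Let $\cQ_{0,Z}$ be the set of full chords $[-\frac12,\frac12]\times\{z\}$ with $z\in Z$. Since $2\ell\le w/2$, Lemma \ref{segments} gives
\begin{equation}\label{near}
a(I,J)\ge a_0\quad\text{if }q_I\in\overline{\Sigma_{k+1}}\times Z\text{ and }J\in\cQ_{k,Z}\text{ is a level segment}.
\end{equation}
Put $M_{k,Z}=\Pi_0(\cQ_{k,Z})$ and $V_{k,Z}=\int_{\cQ_{k,Z}}c_I^2\,\Pi(\mathrm dI)$. We prove by induction on $k$, for all $Z$ at once, that
\begin{equation}\label{induct}
V_{k,Z}\le\Lambda Q\quad(0\le k\le N),\qquad M_{k,Z}\ge1/\Lambda\quad(0\le k\le N-1).
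\end{equation}
The number of steps depends only on $\epsilon$, so all constants remain of the form $B^C$.

For $k=0$ we have $V_{0,Z}=0$ and $M_{0,Z}\ge\alpha|Z|\min g$. Assume \eqref{induct} up to some $k\le N-1$. Integrate $c_I^2\le2(c_I-c_J)^2+2c_J^2$ against $\Pi(\mathrm dI)\Pi_0(\mathrm dJ)$ over $\cQ_{k+1,Z}\times\cQ_{k,Z}$. By \eqref{near},
\[
M_{k,Z}V_{k+1,Z}\le4Q/a_0+2V_{k,Z}.
\]
Thus $V_{k+1,Z}\le\Lambda Q$ for every $Z$.

Now let $k+1\le N-1$ and $x\in\Sigma_{k+1}\times Z$, so that $x^{(1)}>\ell$. Almost everywhere on each line parallel to the first axis,
\[
-\partial_1U(x)\ge\int a(\{x\},J)(x^{(1)}-c_J)\,\Pi(\mathrm dJ)-\|\rho-g\|_1 .
\]
A segment outside all the sets $\cQ_{j,Z'}$ with $j\le k+1$ has $c_J<x^{(1)}$, so its contribution is nonnegative. By \eqref{near} and Cauchy--Schwarz, the remaining segments contribute at least
\[
a_0\ell M_{k,Z}-\Big(\sum_{j\le k+1}\sum_{Z'}V_{j,Z'}\Big)^{1/2}\ge a_0\ell M_{k,Z}-\Lambda D^{1/4},
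\]
where we used \eqref{virial} and $V\le1$. As $D$ is small, $-\partial_1U\ge a_0\ell M_{k,Z}/2$. Hence $-\partial_1g\ge1/\Lambda$ on $\Sigma_{k+1}\times Z$.

Fix $z\in Z$, and take $\lambda$ strictly between the values of $g(\cdot,z)$ at the right end and at the midpoint of $\Sigma_{k+1}$. These levels fill an interval of length at least $\ell/(2\Lambda)$. Each gives a level segment that contains the left half of $\Sigma_{k+1}$ and ends in its right half. Therefore $M_{k+1,Z}\ge\alpha|Z|\ell^2/(4\Lambda)$, which completes the induction.

\emph{Step 4: conclusion.}
Every segment with $c_I>0$ belongs to some $\cQ_{k,Z}$. By \eqref{induct} and its mirror image, $V^2\le\Lambda Q$. Together with \eqref{virial}, this gives $V\le\Lambda\sqrt D$. Set $A_1(x)=\int a(\{x\},J)\,\Pi_0(\mathrm dJ)\le1$. By \eqref{near}, \eqref{induct} and their mirror images, $A_1\ge1/\Lambda$ on $\Omega$. Finally, Lemma \ref{segments} gives
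\[
\alpha F_1*g(x)=-A_1(x)x^{(1)}+\int a(\{x\},J)\,c_J\,\Pi_0(\mathrm dJ).
\]
The last term has absolute value at most $V$, and $|f_1-\alpha F_1*g|\le\|\rho-g\|_1$.
\end{proof}

Near the centre, the force also contracts distances.

\begin{lem}\label{contract}
For every state and all $x,y\in\Omega$,
\[
(f(x)-f(y))\cdot(x-y)\le\Big(-\frac\kappa2+\Lambda\big(\hat D+|x|^2+|y|^2\big)\Big)|x-y|^2 .
\]
\end{lem}

\begin{proof}
By the trace inequality, the zero extension of $\psi\in W^{1,1}(\Omega)$ has total variation at most $C\|\psi\|_{W^{1,1}}$. So $F*\psi$ is Lipschitz with such a constant. Thus $f^g=\alpha F*g$ is $\Lambda$-Lipschitz, and $f-f^g$ has supremum and Lipschitz constant at most $\Lambda\sqrt D$.

On the ball $|x|<r_0=\frac12-\epsilon$, the convolution does not reach $\partial\Omega$, and $f^g$ has Jacobian
\[
H(x)=\alpha\int F(x-y)\otimes\nabla g(y)\dd y.
\]
This is $\Lambda$-Lipschitz because $\|F(\cdot+z)-F\|_1\le C|z|$. For a unit vector $e$ and $0<s<r_0$, Lemma \ref{force} gives $e\cdot(f^g(se)-f^g(0))\le-\kappa s+\Lambda\sqrt D$. Hence
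\[
e\cdot H(0)e\le-\kappa+\Lambda s+\Lambda\sqrt D/s .
\]
Take $s=\min\{r_0/2,\kappa/(4\Lambda)\}$. For $x,y$ in the ball we obtain
\[
(f(x)-f(y))\cdot(x-y)\le\Big(-\frac{3\kappa}4+\Lambda\big(\sqrt D+|x|+|y|\big)\Big)|x-y|^2 .
\]
If $|x|+|y|\ge r_0$, the same inequality follows from the Lipschitz bounds after enlarging $\Lambda$. To finish, apply Young's inequality to $|x|$, to $|y|$, and, when $D\le1$, to $\sqrt D$.
\end{proof}

\subsection*{Dissipation along the dynamics}

To associate a state with \eqref{sde}, we smooth the empirical measure $\nu=\frac1m\sum_{j\in\cS}\delta_{x_j}$. Let
\[
h=n^{-1/(2d+4)},\qquad \zeta=h^{1/d}=n^{-4\gamma}.
\]
In this subsection and the next we assume $n\ge\Lambda$, which makes $h\le\zeta$ smaller than any prescribed power of $1/B$.

Let $\chi$ be a smooth radial probability density supported in the ball of radius $h$, with $\chi\le Ch^{-d}$ and $|\nabla\chi|\le Ch^{-d-1}$. Let $\Gamma$ be the group generated by the reflections in the faces of $\Omega$. Define
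\[
p(x,y)=h+(1-h)\sum_{\iota\in\Gamma}\chi(y-\iota x),\qquad P\psi(y)=\int_\Omega p(x,y)\psi(x)\dd x .
\]
The kernel $p$ is a smooth symmetric probability kernel on $\Omega$. It satisfies $\Delta_xp=\Delta_yp$, its normal derivatives vanish on the faces, and $p(x,y)=h$ when $|x-y|>h$.

The operator $P$ convolves the reflected extension of $\psi$ with $(1-h)\chi$ and adds $h\int\psi$. Let $\partial_h$ be the set of points of $\Omega$ within distance $h$ of $\partial\Omega$. For Lipschitz $\psi$ it follows that
\begin{equation}\label{commute}
|\nabla P\psi|\le P|\nabla\psi|,\qquad |\nabla P\psi-P\nabla\psi|\le h\|\nabla\psi\|_1+2\cdot1_{\partial_h}P|\nabla\psi| .
\end{equation}
From now on $\rho=\frac1m\sum_{j\in\cS}p(\cdot,x_j(t))$, and $\cE(t)$, $D(t)$ and the other quantities refer to the resulting state.

\begin{lem}\label{smooth}
Let $\omega=h+\nu(\partial_h)+\sup_x\nu\{y:||y-x|-\epsilon|\le2h\}$. Then $\omega\le\Lambda\zeta(1+\sqrt D)$, and
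\[
\max_{i\in\cU}|b_i-\tilde b_i|\le C\omega,\qquad
\frac1m\sum_{j\in\cS}\int p(x,x_j)\,|b_j-\nabla U(x)|^2\dd x\le C\omega .
\]
\end{lem}

\begin{proof}
Let $A$ be $\partial_h$ or one of the shells in the definition of $\omega$. Its $h$-neighbourhood $A'$ in $\Omega$ has volume at most $Ch$. So
\[
(1-h)\nu(A)\le\int_{A'}\rho\le Ch^{1/d}\|\rho\|_{d^*},
\]
and Lemma \ref{gibbs} gives the bound on $\omega$.

The map $F$ is Lipschitz on each side of the sphere of radius $\epsilon$. Hence, whenever $|z-(x_i-x_k)|\le2h$,
\[
|a_{ik}(x_k-x_i)-F(z)|\le Ch+1\{||x_i-x_k|-\epsilon|\le2h\}.
\]
Smoothing moves each controlled agent by at most $h$, apart from a uniform part of mass $h$. Summing over $k\in\cS$ therefore gives the bound for $i\in\cU$. In the same way, for $j\in\cS$,
\[
\int p(x,x_j)|b_j-\nabla U(x)|\dd x\le Ch+\frac1n\sum_{k\in\mathcal V}1\{||x_j-x_k|-\epsilon|\le2h\}.
\]
Average over $j\in\cS$, exchange the two sums, and use $|b_j-\nabla U|\le1$.
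\end{proof}

\begin{lem}\label{energy}
We have $\mathrm d\cE=\beta\dd t+\mathrm dM$, where $M$ is a continuous martingale and
\[
\beta\le-\tfrac12D+\Lambda\zeta,\qquad \mathrm d\langle M\rangle\le\frac{\sigma^2}nD\dd t .
\]
\end{lem}

\begin{proof}
For $i,j\in\cU$, the function $K(x_i-x_j)$ is Lipschitz in time, with derivative $-a_{ij}(x_i-x_j)\cdot(b_i-b_j)$ almost everywhere. This includes the times with $|x_i-x_j|=\epsilon$, because the derivative of $|x_i-x_j|^2$ vanishes at almost all of them. The rest of $\cE$ is $C^1$ in the uncontrolled positions, which have finite variation, and smooth in the controlled ones. So It\^o's formula applies to it. By Lemma \ref{smooth}, the motion of the uncontrolled agents contributes to $\beta$ the amount
\begin{equation}\label{e1}
-\frac1n\sum_{i\in\cU}\tilde b_i\cdot b_i\le-\frac1n\sum_{i\in\cU}|\tilde b_i|^2+C\omega .
\end{equation}

For $j\in\cS$, differentiation gives
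\[
\nabla_{x_j}\cE=\frac1n\nabla PG(x_j),\qquad
\Big|\Delta_{x_j}\cE-\frac1n\Delta PG(x_j)\Big|\le\frac{\Lambda}{n^2h^{2d+3}}=\frac{\Lambda h}n .
\]
The remainder consists of the terms quadratic in $m^{-1}\nabla_yp(\cdot,x_j)$, and is bounded using $\rho\ge h$ and $|\nabla p|\le Ch^{-d-1}$. The reflections contribute nothing, since the normal derivative of $PG$ vanishes. Since $\theta\nabla\rho=\rho(\nabla G+\nabla U)$, the second-order terms equal, up to $\Lambda h$,
\begin{equation}\label{e2}
\frac\theta n\sum_{j\in\cS}\Delta PG(x_j)=\alpha\theta\int G\,\Delta\rho=-\alpha\int|\nabla G|^2\rho-\alpha\int\nabla G\cdot\nabla U\,\rho .
\end{equation}
The drift of the controlled agents almost cancels the last term. Indeed, by \eqref{commute}, Cauchy--Schwarz, Lemma \ref{smooth} and $\rho\ge h$,
\begin{align}
&\frac1n\sum_{j\in\cS}b_j\cdot\nabla PG(x_j)-\alpha\int\nabla G\cdot\nabla U\,\rho\notag\\
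&\quad\le\frac1n\sum_{j\in\cS}\int p(x,x_j)|\nabla G|\big(|b_j-\nabla U|+2\cdot1_{\partial_h}(x_j)\big)\dd x+\alpha h\|\nabla G\|_1\le C\sqrt{D\omega}.\label{e3}
\end{align}
Adding \eqref{e1}--\eqref{e3} gives $\beta\le-D+C\omega+C\sqrt{D\omega}+\Lambda h$. The stated bound follows from $\omega\le\Lambda\zeta(1+\sqrt D)$ and Young's inequality.

Finally, $\mathrm dM=\frac\sigma n\sum_{j\in\cS}\nabla PG(x_j)\cdot\mathrm dW_j$, and the integrands are bounded for fixed $n$. By \eqref{commute} and Jensen's inequality,
\[
\sum_{j\in\cS}|\nabla PG(x_j)|^2\le m\int|\nabla G|^2\rho\le nD.\qedhere
\]
\end{proof}

\begin{lem}\label{budget}
Let $X=\hat D+R^2$, and fix $s\ge0$.
\begin{enumerate}
\item[(a)] For every bounded stopping time $t\ge s$, \ $\E\int_s^tX\le\Lambda(1+\zeta\,\E(t-s))$.
\item[(b)] For $v>0$, with probability at least $1-e^{-nv}$, \ $\int_s^tX\le\Lambda(1+v+\zeta(t-s))$ for all $t\ge s$.
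\end{enumerate}
\end{lem}

\begin{proof}
The free energy can be of order $\log n$, so we use the bounded function $Y=-1/(2+\cE)\in[-1,0)$. As a function of $\cE$ it is concave, with derivative $Y^2\le1$. By Lemma \ref{energy},
\begin{equation}\label{Y}
\frac12\int_s^tY^2D\le Y(s)-Y(t)+\Lambda\zeta(t-s)+\tilde M_t,\qquad \tilde M_t=\int_s^tY^2\dd M ,
\end{equation}
and $\langle\tilde M\rangle_t\le\frac{\sigma^2}n\int_s^tY^2D$. By Lemma \ref{gibbs}, $Y^2D\ge\hat D/\Lambda$. Optional stopping now gives (a) with $\hat D$ in place of $X$.

Next apply the maximal inequality to $\exp(\lambda\tilde M-\lambda^2\langle\tilde M\rangle/2)$ with $\lambda=n/(2\sigma^2)$. With probability at least $1-e^{-nv}$,
\[
\tilde M_t\le2\sigma^2v+\frac14\int_s^tY^2D\qquad\text{for all }t\ge s.
\]
Inserting this in \eqref{Y} gives (b) for $\hat D$.

It remains to include $R^2$. If $i\in\cU$ attains $R$, then $x_i\cdot(x_j-x_i)\le0$ for all $j\in\cU$. Thus $(R^2)'\le2x_i\cdot f(x_i)+C\omega R$ almost everywhere. When $D\le1$, Lemmas \ref{force} and \ref{smooth} bound this by $-2\kappa R^2+\Lambda(\sqrt D+\zeta)R$. Therefore
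\begin{equation}\label{R}
(R^2)'\le-\kappa R^2+\Lambda(\hat D+\zeta).
\end{equation}
When $D>1$, \eqref{R} holds because positions and speeds are bounded. Integrating it gives $\kappa\int_s^tR^2\le d+\Lambda\int_s^t(\hat D+\zeta)$, which completes both parts.
\end{proof}

\subsection*{Proof of Theorem \ref{main}}

Conclusion (i) is contained in Lemma \ref{budget}(a).

\smallskip\noindent\emph{Conclusion (ii).}
If $i,j\in\cU$ attain $d_\cU$, then every $k\in\cU$ satisfies
\[
(x_k-x_i)\cdot(x_i-x_j)\le0\le(x_k-x_j)\cdot(x_i-x_j).
\]
So interactions within $\cU$ do not increase $d_\cU$. By Lemmas \ref{contract} and \ref{smooth}, almost everywhere,
\begin{equation}\label{diam}
d_\cU'\le\Big(-\frac\kappa2+\Lambda X\Big)d_\cU+\Lambda\zeta(1+X).
\end{equation}
Fix $s_0\ge0$. Apply Lemma \ref{budget}(b) with $v=1$ at the times $s_0+k$, for all integers $0\le k\le e^{n/2}$. With probability at least $1-2e^{-n/2}$,
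\[
\int_s^tX\le\Lambda(1+\zeta(t-s))\qquad\text{whenever }s_0\le s\le t\le s_0+e^{n/2}.
\]
Since $\zeta$ is small, the coefficient of $d_\cU$ in \eqref{diam} then has integral at most $\Lambda-\kappa(t-s)/4$ over $[s,t]$. Gronwall's inequality gives
\[
d_\cU(t)\le e^\Lambda\Big(e^{-\kappa(t-s_0)/4}+\zeta\int_{s_0}^te^{-\kappa(t-s)/4}(1+X(s))\dd s\Big).
\]
Cutting the last integral into unit intervals shows that it is at most $\Lambda$. The choice $s_0=0$ proves the pathwise statement. For the expectation, take $s_0=\max\{0,t-e^{n/2}\}$ and use $d_\cU\le\sqrt d$ on the exceptional event.

\smallskip\noindent\emph{Conclusion (iii).}
Let $g$ and $D$ belong to the state $(\mu,\rho)$, and let $\rho'$ be another density. Expanding the interaction term gives
\begin{align*}
\cE(\mu,\rho')-\cE(\mu,\rho)={}&\alpha\theta\int\rho'\log\frac{\rho'}g-\alpha\theta\int\rho\log\frac\rho g\\
&-\frac{\alpha^2}2\iint K(x-y)(\rho'-\rho)(x)(\rho'-\rho)(y)\dd x\dd y .
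\end{align*}
Since $|K-\epsilon^2/4|\le\epsilon^2/4$ and $\int(\rho'-\rho)=0$, the last term is at least
\[
-\frac{\alpha^2\epsilon^2}8\|\rho'-\rho\|_1^2\ge-\frac{\alpha^2\epsilon^2}8\big(\|\rho'-g\|_1^2+4\|\rho-g\|_1\big).
\]
By Pinsker's inequality, the first term is at least $\frac{\alpha\theta}2\|\rho'-g\|_1^2$. The hypothesis says exactly that $\alpha\theta/2\ge\alpha^2\epsilon^2/8$. So Lemma \ref{gibbs} gives $\cE(\mu,\rho)-\cE(\mu,\rho')\le\Lambda\sqrt D$.

Moving each uncontrolled agent by at most $r$ changes $\cE$ by at most $r$. Hence, for any two times $s$ and $s'$,
\[
\cE(s)-\cE(s')\le\Lambda\sqrt{D(s)}+R(s)+R(s').
\]
As $Y$ is a bounded, increasing, $1$-Lipschitz function of $\cE$, this yields
\begin{equation}\label{drop}
Y(s)-Y(s')\le\Lambda\big(\sqrt{X(s)}+\sqrt{X(s')}\big).
\end{equation}
We may assume $t\ge2$. Let $L=\min\{t/2,\zeta^{-1/2}\}$. Take expectations in \eqref{Y} on $[s,s']$, insert \eqref{drop}, and average over $s\in[t-2L,t-L]$ and $s'\in[t,t+L]$. By Lemma \ref{budget}(a) and Cauchy--Schwarz,
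\[
\E\int_{t-L}^t\hat D\le\Lambda(L^{-1/2}+\zeta L)\le\Lambda L^{-1/2}.
\]
Solving \eqref{R} on $[t-L,t]$ now gives $\E R(t)^2\le\Lambda L^{-1/2}\le\Lambda(t^{-1/2}+n^{-\gamma})$.

\smallskip\noindent\emph{Conclusion (iv).}
For smooth $\phi$, the true force of the controlled agents is $\alpha F*\nu$, and $\alpha F*\nu-f$ is $Ch$-Lipschitz. So \eqref{diam} improves to
\[
d_\cU'\le(-\kappa/2+\Lambda X+Ch)\,d_\cU.
\]
Lemma \ref{budget}(b) with $s=0$ gives the probability bound, and letting $v\to\infty$ gives almost sure convergence. The bound also implies $\PP\{T>\Lambda(1+v)\}\le e^{-nv}$ for a larger $\Lambda$. Integrating over $v$ bounds $\E T$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{time}}

Before time $\tau$ we have $R>\epsilon/2$. So Lemma \ref{budget}(a) gives
\[
\frac{\epsilon^2}4\E(\tau\wedge t)\le\Lambda(1+\zeta\,\E(\tau\wedge t)).
\]
For large $n$ the last term can be absorbed, and letting $t\to\infty$ proves the upper bound.

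For the lower bounds, let $o=(\frac16,0,\dots,0)$ and $r=\frac14\min\{\epsilon,\frac13-\epsilon\}$. The closed balls of radius $r$ around $o$ and $-o$ are more than $\epsilon$ away from each other and from $\partial\Omega$. Two agents in the same ball interact with weight at least $\phi_0$.

\smallskip\noindent\emph{Few controlled agents.}
Start each uncontrolled agent at $o$ or $-o$, using both points. Let $\xi(t)=\max_{i\in\cU}|x_i(t)-x_i(0)|$. Quasi-consensus cannot occur before $\xi$ reaches $r$. Until then, no uncontrolled agent pulls an agent attaining $\xi$ away from its starting point. Thus
\begin{equation}\label{xi}
\xi'\le\max_{i\in\cU}\Big|\frac1n\sum_{j\in\cS}a_{ij}(x_j-x_i)\Big|\le\frac{m_n}n .
\end{equation}
So $\tau\ge rn/m_n$, which proves (i). This argument does not depend on how the controlled agents move.

\smallskip\noindent\emph{Strong noise.}
Keep these initial positions for $\cU$. For independent uniform controlled positions, $\E\int(\rho-1)^2\le Ch^{-d}/m_n\to0$. Since $\int\rho\log\rho\le\int(\rho-1)^2$, for large $n$ we can choose the initial state so that $\cE(0)\le1$. Lemma \ref{energy} then gives $\E\int_0^tD\le4+\Lambda\zeta t$.

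From $\theta\nabla\rho=\rho(\nabla G+\nabla U)$ and the Poincar\'e inequality, $\alpha\|\rho-1\|_1\le C(1+\sqrt D)/\theta$. On the two balls $F*1_\Omega=0$, so $|f|\le\alpha\|\rho-1\|_1$ there. By Lemma \ref{smooth} and the first inequality in \eqref{xi},
\[
\xi'\le(C/\theta+\Lambda\zeta)(1+\sqrt D)
\]
until $\xi$ reaches $r$. Consequently $\limsup_n\PP\{\tau\le t\}\le C(1+t)/\theta$. Taking $t=c\theta$ shows that $\liminf\mathcal T_n\ge c\theta$ for all $\theta\ge C$.

\smallskip\noindent\emph{Weak noise.}
Start one uncontrolled agent at $-o$ and the other $n-1$ agents at $o$. For each of the latter, let $\tau_j$ be the first time that $|x_j-o|=r$, and put $y_j(t)=x_j(t\wedge\tau_j)-o$. Call $j$ \emph{resident} before $\tau_j$ and \emph{escaped} from then on. Let $\eta(t)$ be the number of escaped agents divided by $n$. Define
\[
\bar W(t)=\frac\sigma n\sum_{j\in\cS}W_j(t\wedge\tau_j),\qquad r'=\frac{\phi_0r}{20},\qquad
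\tau'=\inf\Big\{t:\eta(t)+\int_0^t\eta+|\bar W(t)|\ge r'\Big\}.
\]

Consider times before $\tau'$. While the lone agent is in its ball, it interacts only with escaped agents. So it moves by at most $\int\eta<r'$ and stays in that ball. Interactions between residents cancel in $\sum_jy_j$, so $|n^{-1}\sum_jy_j|\le r'$.

Let $j$ be a resident with $|y_j|\ge r-r'$, and put $e=y_j/|y_j|$. Every resident $k$ has $(y_k-y_j)\cdot e\le r'$, and hence
\[
a_{jk}(y_k-y_j)\cdot e\le r'+\phi_0(y_k-y_j)\cdot e.
\]
At least half of all agents are residents, and the sum of their $y_k$ has norm at most $2r'n$. Therefore
\begin{equation}\label{inward}
b_j\cdot e\le2r'+\phi_0\Big(2r'-\frac{r-r'}2\Big)\le-\frac{\phi_0r}4 .
\end{equation}
In particular no uncontrolled agent escapes before $\tau'$, so $\tau\ge\tau'$.

For a controlled resident $j$, consider $\Theta(y)=\exp(c_1(|y|^2-r^2)/\theta)$ with $c_1=\phi_0/32$. The drift of $\Theta(y_j)$ is
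\[
\frac{2c_1}\theta\,\Theta(y_j)\big(y_j\cdot b_j+\theta d+2c_1|y_j|^2\big).
\]
Assume $\theta d\le\phi_0r^2/16$. By \eqref{inward}, the drift is nonpositive when $|y_j|\ge r-r'$. Elsewhere both $\Theta$ and the drift are at most $Ce^{-c/\theta}$. Since $\Theta=1$ at escape, optional stopping gives $\E\eta(t\wedge\tau')\le C(1+t)e^{-c/\theta}$. Hence
\[
r'\,\PP\{\tau'\le t\}\le C(1+t)^2e^{-c/\theta}+\sigma\sqrt{td/n}.
\]
Taking $t=e^{c/(4\theta)}$ shows that $\liminf\mathcal T_n\ge\frac12e^{c/(4\theta)}$ for all sufficiently small $\theta$.

\smallskip
The bound $\mathcal T_n\ge r$ from (i) covers the remaining values of $\theta$. Thus, after decreasing $c$,
\[
\liminf_{n\to\infty}\mathcal T_n\ge c\max\{\alpha^{-1},\,2+\sigma^2,\,e^{c/\sigma^2}\}\ge cB^{c/3}.
\]
This proves (ii). \hfill$\Box$

\section{Discussion and Conclusions}\label{discussion}

The aim of \cite{SCYC} was a control for large societies that acts on a fraction of the agents and uses no information about their opinions. In the model \eqref{sde}, Brownian noise achieves this for the uncontrolled agents in a time bounded independently of the population. It also determines where they agree. Even if everyone starts at the same extreme opinion, the uncontrolled agents of a large society are carried to the centre.

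The boundary supplies the direction. Level segments that span the whole cube are centred, and Lemma \ref{force} passes this property inwards, one slab at a time. Its proof also allows $\cU=\emptyset$ and $\alpha=1$. With $D=0$ it then gives $\theta\,\partial_k\log\rho=-A_kx^{(k)}$ with $A_k>0$. So every positive Lipschitz zero-flux stationary density of the fully noisy HK equation on the cube has a single peak, at the centre. The equation studied numerically in \cite{GGPS}, without radicals and with $\epsilon<1/2$, therefore has no such equilibrium with several peaks.

The authors of \cite{SCYC} also raised the possibility of reentrance, in which order appears only for intermediate noise. Theorem \ref{time} gives a finite-horizon form of this effect, already for Gaussian noise. Weak noise rarely frees the controlled agents from their clusters, and strong noise spreads them too evenly to exert much force.

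Several questions remain. The exponents $c$ and $C$ do not match, and our $C$ grows as $\epsilon$ decreases. For $\alpha>2\sigma^2/\epsilon^2$ we locate the consensus only in time average. For the discontinuous HK interaction we prove agreement up to $O(n^{-\gamma})$, but not exact consensus. Finally, the free energy relies on symmetric weights and continuous time, so the normalized discrete-time rule needs a further idea.

\appendix
\section{Proof of Lemma \ref{segments}}

Let $\delta=c_I-c_J$. If $\delta=0$, the integral vanishes by symmetry, and we set $a=1$. Otherwise the identity defines $a$, which is then measurable, symmetric and invariant under the reflection. Assume $\delta>0$. If both segments are points, then $a=\phi(|q_I-q_J|)$ and the claims hold.

In the remaining case let $\bar r=\max\{r_I,r_J\}>0$ and $\underline r=\min\{r_I,r_J\}$. Under $u_I\otimes u_J$, the first coordinate of $x-y$ has the trapezoidal density
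\[
s\mapsto\frac1{2\bar r}\int_0^11\{|s-\delta|\le l_v\}\dd v,\qquad l_v=\bar r-\underline r+2\underline rv .
\]
The function $\psi(s)=s\,\phi\big(\sqrt{s^2+|z_I-z_J|^2}\big)$ is odd. Hence
\[
a(I,J)\,\delta=\frac1{2\bar r}\int_0^1\int_{|\delta-l_v|}^{\delta+l_v}\psi(s)\dd s\dd v .
\]
For $s\ge0$ we have $0\le\psi(s)\le s$, so the inner integral lies in $[0,2\delta l_v]$. Since $\int_0^1l_v\dd v=\bar r$, this gives $0\le a\le1$.

Now suppose $|q_I-q_J|\le w$. Then $|z_I-z_J|\le w$ and
\[
|\delta-(\bar r-\underline r)|\le|\delta+r_I-r_J|\le w.
\]
Thus $|\delta-l_v|\le2w$ for $v\le w$. Since $\sqrt{10}\,w\le4\epsilon/5$, we have $\psi(s)\ge\phi_0s$ on $[0,3w]$. For $v\le w$, the inner integral is therefore at least
\[
\phi_0\min\{2\delta l_v,\tfrac52w^2\}\ge2\phi_0w^2\delta l_v\ge2\phi_0w^2\delta\bar rv ,
\]
where we used $\delta l_v\le1$ and $l_v\ge\bar rv$. Integrating over $v\in[0,w]$ gives $a\ge\phi_0w^4/2$. \hfill$\Box$

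\end{document}
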